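\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{enumerate}
\usepackage[margin=1.0in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{observ}{Observation}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}

\title{From Horn Satisfiability to Hall's Marriage Theorem:\\ An Exponential Lower Bound for Monotone Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Lenchner proposed bipartite matching, or the classical marriage problem (CMP), as a tractable class of SAT instances to stand beside 2-SAT, Horn-SAT and XOR-SAT, and asked how far the older classes can be reduced to it. We answer this question for monotone clause-by-clause translations, in which every clause deletes a fixed set of pairs from a marriage problem, or every clause adds a fixed set of pairs. Our main result is that such a translation of Horn-SAT on $n$ variables must have size $2^{\Omega(n^{1/13})}$. The bound holds for all monotone formulas whose gates solve marriage problems. Hence a polynomial-size monotone circuit for Horn-SAT needs depth $\Omega(n^{1/13}/\log n)$ even if it has such gates. This extends the Raz--McKenzie separation of monotone NC from monotone P to circuits that can solve bipartite matching in one step.

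We then classify all finite Boolean constraint languages. Those that are trivially satisfiable, bijunctive or of implicative hitting set type have translations of polynomial size. All others need monotone formulas of size $2^{n^{\Omega(1)}}$, even with marriage gates. The lower bounds are unconditional.

\section{Introduction}

A polynomial-time solvable class of Boolean formulas becomes more useful when other classes can be rewritten into it. Lenchner \cite{LEN} studied the class CMP-SAT of formulas that encode bipartite matching. In the Classical Marriage Problem (CMP) each girl in a set $G$ lists some boys from a set $B$, and the instance is \emph{solvable} if every girl can be given a different boy from her list. Unsolvable instances have a short explanation.

\begin{theorem} \label{thm:hall} \textbf{Hall's Marriage Theorem \cite{HALL}}
A CMP instance is unsolvable if and only if there is a set $G' \subseteq G$ whose lists together contain fewer than $|G'|$ boys.
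\end{theorem}

Lenchner showed that CMP-SAT is not contained in the union of 2-SAT, Horn-SAT and XOR-SAT. He also gave rewriting rules, called Fragment Logic, for uncovering a CMP inside an instance that does not look like one. The second problem at the end of his paper asks how far such rewriting gets on the three classical classes. The first points out a difficulty with the question: a rewriting procedure might simply solve the instance, and so it is not clear what being ``really a CMP'' should mean.

We take it to mean that the translation works one clause at a time. Start from a fixed CMP, and let each possible clause strike certain boys off certain lists. We ask that a set of clauses be satisfiable exactly when the CMP that remains is solvable. We also allow the mirror image, in which clauses add boys to lists and the CMP becomes solvable exactly when the clauses are unsatisfiable. More generously still, we allow the answers to marriage problems to decide, monotonically, which pairs appear in further marriage problems. A tree of problems nested in this way will be called a \textbf{marriage formula}. The precise definitions are in Section \ref{sec:formulas}.

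For 2-SAT a single CMP of polynomial size is enough. For Horn-SAT we prove the following.

\begin{theorem} \label{thm:main} \textbf{Horn Lower Bound}
Every marriage formula that decides the satisfiability of sets of clauses of the forms $x$, $\neg x$ and $x \land y \rightarrow z$ on $n$ variables has size $2^{\Omega(n^{1/13})}$.
\end{theorem}

The theorem is about monotone constructions only. Fragment Logic inspects the whole instance and need not be monotone, so we make no claim about those particular rules. Some restriction of this kind is needed with present techniques. If negations were allowed, a superpolynomial bound would show that a problem in P has no polynomial-size Boolean formulas.

Horn-SAT is a delicate target because the usual monotone lower bounds miss it in one of two ways. Raz and McKenzie \cite{RM} proved exponential bounds for ordinary monotone formulas, and Pitassi and Robere \cite{PR} for monotone span programs, but neither model is known to simulate a marriage gate. Indeed, a single such gate needs monotone circuits of exponential size, by a theorem of Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov \cite{CGRSS}. On the other hand, monotone linear programs do capture bipartite matching \cite{OP}, but they also solve Horn-SAT in polynomial size, so no lower bound against them can help. Grochow \cite{GRO} used extended formulations to rule out monotone projections from the permanent. His argument concerns formal polynomials, and he notes that it does not extend to Boolean functions.

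What we exploit is that Hall's theorem only counts, and so never uses large numbers. The closest earlier work is that of G\"o\"os, Hollender, Jain, Maystre, Pires, Robere and Tao \cite{GHJ}. They proved that low-degree Sherali--Adams refutations of the sink-of-dag principle need exponentially large coefficients. This is a theorem in the query model, and they ask whether their results have analogues in communication complexity. Our Theorem \ref{thm:weight} is such an analogue. The plan of its proof, to gain a constant factor from a polynomial approximation bound and then repeat, is theirs. We carry it out for a Horn formula and in the presence of additive errors. We pass to the query model by approximating rectangles with juntas, following \cite{GLMWZ, KMR, GPW}. Fleming, G\"o\"os, Grosser and Robere \cite{FGGR} earlier separated extension complexity from monotone circuit size. We compare their result with ours after Corollary \ref{cor:rank}.

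\medskip

We proceed as follows. We first define marriage formulas and translate 2-SAT. We then turn any marriage formula into a counting identity, and turn that identity into an approximate identity between juntas. Next we prove the lower bound for Horn-SAT. Finally we locate the dividing line among all finite Boolean constraint languages and suggest some further problems. Two proofs that follow established lines are given in the Appendix.

\section{Marriage Formulas} \label{sec:formulas}

\begin{definition}
A \textbf{marriage gate} has nonempty sets $G$ and $B$ and one Boolean input for each pair $(g,b) \in G \times B$. A \textbf{positive} gate puts $b$ on the list of $g$ when that input is $1$, and outputs $1$ if the resulting CMP is solvable. A \textbf{negative} gate puts $b$ on the list of $g$ when the input is $0$, and outputs $1$ if the resulting CMP is unsolvable.
\end{definition}

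Both kinds of gate are monotone. OR is a positive gate with one girl, and AND is a negative gate with one girl.

Let $\mathscr{C}$ be a finite set of constraints on Boolean variables. An instance is a subset $\phi \subseteq \mathscr{C}$. Unsatisfiability is a monotone function of the \textbf{tests} ``$c \in \phi$'', for $c \in \mathscr{C}$.

\begin{definition}
A \textbf{marriage formula} for $\mathscr{C}$ is a rooted tree that outputs $1$ exactly on the unsatisfiable instances. Its internal nodes are marriage gates, with one child for each input, and its leaves are tests or constants. Its \textbf{size} is the number of nodes. A \textbf{translation} is a marriage formula consisting of one gate whose inputs are constants or ORs of tests.
\end{definition}

In the language of \cite{LEN}, a translation with a negative gate is a fixed CMP-SAT formula in which each clause of $\phi$ sets some variables to FALSE. A clause can also bring in new girls: give each of them a private boy, whom that clause strikes off.

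\begin{observ} \label{obs:reach}
Reachability from $s$ to $t \neq s$ in a directed graph on a vertex set $V$ is computed by one positive gate.
\end{observ}
\noindent \textbf{Reason:} Take girls $V \setminus \{t\}$ and boys $V \setminus \{s\}$. Girl $u$ lists boy $v$ if $uv$ is an arc or $u = v$. A path from $s$ to $t$ gives a solution, with the vertices off the path paired with themselves. Conversely, follow a solution starting from $s$. No vertex can repeat, so we must arrive at $t$.

\begin{observ} \label{obs:2sat}
2-SAT has a translation of polynomial size.
\end{observ}
\noindent \textbf{Reason:} An instance is unsatisfiable exactly when, for some variable $x$, its implication graph has a path from $x$ to $\neg x$ and a path from $\neg x$ to $x$. For each $x$ place two copies of the graph in series, and place these pairs in parallel. Now apply Observation \ref{obs:reach}.

\medskip

Every $\mathscr{C}$ on $n$ variables has a marriage formula of size $O(2^n|\mathscr{C}|)$, namely the AND, over all assignments, of the OR of the constraints that the assignment violates. The question is when one can do substantially better.

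\section{Hall's Theorem as a Counting Identity}

Let $\mathscr{U}$ and $\mathscr{S}$ be the sets of unsatisfiable and satisfiable instances. A \textbf{rectangle} is a product of a subset of $\mathscr{U}$ with a subset of $\mathscr{S}$. It \textbf{exhibits} the constraint $c$ if $c \in \psi \setminus \phi$ for all of its pairs $(\psi, \phi)$.

\begin{definition}
A \textbf{counting certificate} for $\mathscr{C}$ is an identity
\begin{equation} \label{eqn:certificate}
\sum_j a_j \one_{Q_j} \;=\; 1 + \sum_i b_i \one_{P_i} \qquad \text{on } \mathscr{U} \times \mathscr{S},
\end{equation}
where $a_j, b_i \geq 0$, all $Q_j$ and $P_i$ are rectangles, and each $Q_j$ exhibits a constraint. Its \textbf{weight} is $\sum_j a_j + \sum_i b_i$.
\end{definition}

The next lemma follows the Karchmer--Wigderson descent through a formula \cite{KW}. At a marriage gate we cannot single out one child to descend to, so we count the candidates instead.

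\begin{lemma} \label{lem:certificate}
A marriage formula of size $s$ yields a counting certificate of weight at most $3s$.
\end{lemma}

\begin{proof}
Working down from the root, we give each node $v$ a rectangle $R_v$ on which $v$ outputs $1$ for $\psi$ and $0$ for $\phi$. The root receives $\mathscr{U} \times \mathscr{S}$.

Let $v$ be a gate and let $(\psi,\phi) \in R_v$. One of the two instances presents $v$ with a solvable CMP. It is $\psi$ if the gate is positive and $\phi$ if it is negative. Fix a solution $T: G \rightarrow B$, depending only on that instance. The other instance presents an unsolvable CMP. Fix a minimal set $G'$ as in Theorem \ref{thm:hall}, depending only on that other instance, and let $B'$ be the union of the lists of $G'$. By minimality $|B'| = |G'| - 1$. Counting in two ways the girls of $G'$ whom $T$ sends into $B'$, we get
\begin{equation} \label{eqn:hall_count}
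\#\{g \in G' : T(g) \notin B'\} \;=\; 1 + \#\{b \in B' : b \notin T(G')\}.
\end{equation}

Give the child for $(g,b)$ the part of $R_v$ on which $T(g) = b$, $g \in G'$ and $b \notin B'$. This is a rectangle. On it, $b$ is on the list of $g$ in the solvable CMP and not in the unsolvable one. So for either kind of gate the child outputs $1$ for $\psi$ and $0$ for $\phi$, as required.

The left side of (\ref{eqn:hall_count}) is the sum of the indicators of the children's rectangles. The count on the right side equals
\[
\sum_{g,b} \one[T(g) = b]\,\one[g \notin G',\, b \in B'] \;+\; \sum_b \one[b \notin T(G)]\,\one[b \in B'],
\]
which on $R_v$ is a sum of indicators of at most $2|G||B|$ rectangles. Thus the children's indicators add up to $\one_{R_v}$ plus these further indicators.

Add up these equations over all gates. The terms of the internal nodes other than the root cancel. What remains is (\ref{eqn:certificate}) with unit coefficients, where the $Q_j$ are the rectangles of the leaves and there are at most $2s$ rectangles $P_i$. The rectangle of a constant leaf is empty, and that of a test exhibits its constraint.
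\end{proof}

\section{From Rectangles to Juntas}

Fix an unsatisfiable instance $\Phi$ on variables $z_1, \ldots, z_N$. Make $m$ copies $x_{i,1}, \ldots, x_{i,m}$ of each $z_i$, and let $\mathscr{C}$ contain all constraints of the types used in $\Phi$ on $n \geq Nm$ variables that include these copies. We use two families of instances.
\begin{itemize}
\item For $\pi \in [m]^N$, let $\psi_\pi$ be $\Phi$ with each $z_i$ replaced by $x_{i,\pi_i}$. It is unsatisfiable.
\item For $\alpha \in \{0,1\}^{N \times m}$, let $\phi_\alpha$ be the set of all constraints in $\mathscr{C}$ that hold when the copies are set according to $\alpha$ and any other variables to $0$. It is satisfiable.
\end{itemize}
Write $\alpha \circ \pi$ for the string $(\alpha_{i,\pi_i})_{i \in [N]}$. For uniformly random $\pi$ and $\alpha$, and a product set $R$ of pairs $(\pi,\alpha)$, put
\[
r_R(z) = \Pr[(\pi,\alpha) \in R \mid \alpha \circ \pi = z].
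\]
A \textbf{conical junta} of degree $k$ is a nonnegative linear combination of conjunctions of at most $k$ literals in $z$.

\begin{lemma} \label{lem:junta}
Let $a, d \geq 1$ be integers, let $\lambda = 2^a$, and suppose $m \geq 32 a \lambda^3 N d$. For every product set $R$ there is a conical junta $J$ of degree $2d$ with $|r_R(z) - J(z)| \leq 2\lambda^{-d}$ for all $z$.
\end{lemma}

This is a version, for the index function, of the approximation of Kothari, Meka and Raghavendra \cite{KMR}. It matters that the error is additive and exponentially small. A proof is given in Appendix \ref{app:junta}.

For $c \in \Phi$, let $V_c(z)$ be $1$ if $z$ violates $c$ and $0$ otherwise.

\begin{cor} \label{cor:lift}
Let $m$ be as in Lemma \ref{lem:junta}. Suppose $\mathscr{C}$ has a counting certificate of weight $W$, and put $\eta = 2W\lambda^{-d}$. Then there are conical juntas $J_0$ and $J_c$, $c \in \Phi$, of degree $2d$ such that for all $z$,
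\begin{equation} \label{eqn:approx}
\Big| \sum_{c \in \Phi} V_c(z) J_c(z) - 1 - J_0(z) \Big| \leq \eta \qquad \text{and} \qquad J_0(z) \leq W + \eta.
\end{equation}
\end{cor}

\begin{proof}
Restrict (\ref{eqn:certificate}) to the pairs $(\psi_\pi, \phi_\alpha)$ and average over those with $\alpha \circ \pi = z$. This gives $\sum_j a_j r_{Q_j} = 1 + \sum_i b_i r_{P_i}$.

If the restriction of $Q_j$ is nonempty, the constraint that it exhibits is a copy of some $c \in \Phi$. Then $\alpha \circ \pi$ violates $c$ throughout $Q_j$, so $r_{Q_j} = V_c\, r_{Q_j}$. Replace every $r_R$ by its junta from Lemma \ref{lem:junta}, keeping the factors $V_c$, and collect terms. The total error is at most $\eta$. The bound on $J_0$ holds because each $r_{P_i} \leq 1$.
\end{proof}

\section{Horn-SAT $\not\hookrightarrow$ CMP: The Lower Bound}

In view of Lemma \ref{lem:certificate}, Theorem \ref{thm:main} follows from the next statement.

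\begin{theorem} \label{thm:weight}
Every counting certificate for the clauses $x$, $\neg x$ and $x \land y \rightarrow z$ on $n$ variables has weight $2^{\Omega(n^{1/13})}$.
\end{theorem}

The idea is that a Horn derivation may use one fact many times, while a counting argument must pay for each use. We build assignments in which many paths run side by side and then merge into one. Each merge will force $1 + J_0$ nearly to double.

\subsection{The Formula and Its Configurations}

Fix $d \geq 1$ and put $D = 2d+2$ and $w = 5D^2$. Layer $0$ consists of a single node, the root. Layers $1, \ldots, dD+1$ have $w$ nodes each. The first $dD$ of these are grouped into $d$ \textbf{stages} of $D$ consecutive layers, and the last is the \textbf{final layer}. For a node $u$ that is not final, let $u[j]$ be the $j$th node of the next layer.

The formula $\Phi$ has variables $z_{u,1}, \ldots, z_{u,w+1}$ for each node $u$ that is not final, and a variable $z_{v,1}$ for each final node $v$. Its clauses are
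\begin{align*}
& z_{v,1} && \text{for final } v, \\
& z_{u,w+1} && \text{for } u \text{ not final}, \\
& z_{u,j+1} \land z_{u[j],1} \rightarrow z_{u,j} && \text{for } u \text{ not final and } 1 \leq j \leq w, \\
& \neg z_{\mathrm{root},1}.
\end{align*}
Working backwards from the final layer, the first three lines force every variable to be TRUE. So $\Phi$ is unsatisfiable. It has $N = O(d^6)$ variables.

A \textbf{configuration} gives each node $u$ a state $\sigma(u) \in \{0, 1, \ldots, w\}$. If $\sigma(u) = 0$ we call $u$ \textbf{idle}. Otherwise $u$ is \textbf{active} and \textbf{points to} $u[\sigma(u)]$. We require that the root be active and the final nodes idle. A configuration defines an assignment in which $z_{u,j}$ is TRUE exactly when $\sigma(u) < j$.

This assignment satisfies all the unit clauses. It violates the implication for $(u,j)$ exactly when $u$ points to $u[j]$ and $u[j]$ is idle. We call such a pair of nodes a \textbf{dead end}.

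A \textbf{pattern} prescribes the states of at most $D$ nodes, and we identify it with its indicator function on configurations. It \textbf{contains a dead end} if it prescribes both that some $u$ points to $v$ and that $v$ is idle.

Suppose we have a counting certificate of weight $W$. Apply Corollary \ref{cor:lift} with $\lambda = 2$ and $m = 256Nd$. On configurations, $J_0$ is a nonnegative combination of patterns, and each $V_cJ_c$ is a combination of patterns that contain a dead end. Write $J_0 = A + A'$, where $A'$ collects the patterns that contain a dead end and $A$ collects the others. Put $H = \sum_c V_cJ_c - A'$. Then $H$ is a linear combination, with coefficients of either sign, of patterns that contain a dead end. By (\ref{eqn:approx}), on every configuration
\begin{equation} \label{eqn:HA}
|H - (1 + A)| \leq \eta \qquad \text{and} \qquad 1 \leq 1 + A \leq 1 + W + \eta.
\end{equation}

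\subsection{Random Configurations}

Give every layer an independent, uniformly random ordering of its nodes. In any stage, \textbf{lane} $\ell$ consists of the $\ell$th node in the ordering of each of the stage's layers. To \textbf{activate} a lane is to let each of its nodes point to the next node of the lane, and to let its last node point to the first node in the ordering of the layer after the stage. Thus all active lanes of a stage merge at the start of lane $1$ of the next stage. The root always points to the start of lane $1$ of stage $1$.

For $0 \leq t \leq d$ and $\mathbf{k} = (k_1, \ldots, k_t) \in [w]^t$, let $\sigma_{\mathbf{k}}$ be the random configuration in which lanes $1, \ldots, k_i$ of stage $i$ are activated for each $i \leq t$, and all other nodes except the root are idle. Its only dead ends lead from the last layer of stage $t$, or from the root if $t = 0$, into the next layer. Put
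\[
\val(\mathbf{k}) = \E\,[\,1 + A(\sigma_{\mathbf{k}})\,] \geq 1.
\]

We first show that continuing with a single lane loses very little.

\begin{lemma} \label{lem:keep}
If $t < d$, then $\val(\mathbf{k},1) \geq (1 - D/w)\val(\mathbf{k})$.
\end{lemma}

\begin{proof}
Use the same orderings for both configurations, so that they differ only on lane $1$ of stage $t+1$. Let $P$ be a pattern that contains no dead end, and condition on the event that $\sigma_{\mathbf{k}}$ matches $P$. Since $A$ is a nonnegative combination of such patterns, it suffices to show that the new lane meets the nodes of $P$ with probability at most $D/w$.

The configuration $\sigma_{\mathbf{k}}$ depends on the orderings of stage $t+1$ only through the first node $v$ of the new lane. So each later node of the lane is still uniformly distributed in its layer.

For $v$ there are two cases. Suppose $P$ prescribes an active state for some node in the layer before $v$. That node points to $v$, and $v$ is idle in $\sigma_{\mathbf{k}}$. As $P$ contains no dead end, it does not mention $v$. Otherwise the event we conditioned on is independent of $v$, and $v$ is uniform as well. In both cases each of the at most $D$ nodes of $P$ lies on the new lane with probability at most $1/w$.
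\end{proof}

Next we show that some number of lanes gains a factor of two. The reason is that a pattern is too small to follow a lane through a whole stage.

\begin{lemma} \label{lem:poly}
Let $t < d$ and let $P$ be a pattern that contains a dead end. There is a polynomial $p$ of degree at most $D$ such that $p(0) = 0$ and, for $k = 1, \ldots, w$, the configuration $\sigma_{(\mathbf{k},k)}$ matches $P$ with probability $p(k)$.
\end{lemma}

\begin{proof}
We may assume that the dead end of $P$ leads from a node $u$ in the last layer of stage $t+1$ into the next layer, since otherwise we can take $p = 0$. The pattern mentions at most $D-2$ other nodes. So among the first $D-1$ layers of stage $t+1$ there is a layer $L$ in which it mentions none. Split $P$ into the part $P^-$ before $L$ and the part $P^+$ after $L$.

The states in any layer depend only on the orderings of that layer and the next. Hence $P^-$ depends only on the orderings up to and including that of $L$, and $P^+$ depends only on later ones. The two events are independent. Below, $(x)_e = x(x-1)\cdots(x-e+1)$.

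Consider $P^-$. By symmetry, its probability is unchanged if in stage $t+1$ we activate lane $1$ together with a uniformly random set of $k-1$ other lanes. Once the orderings are fixed, $P^-$ is either impossible or says that $e$ particular lanes among $2, \ldots, w$ are active and $f$ others are not. Here $e + f$ is at most the number of nodes of $P^-$. The probability of this is $(k-1)_e (w-k)_f/(w-1)_{e+f}$. Averaging over the orderings gives a polynomial in $k$ whose degree is at most the number of nodes of $P^-$.

Now consider $P^+$. After layer $L$, nothing distinguishes lane $1$ of stage $t+1$ from its other lanes. So the probability of $P^+$ is unchanged if we activate a uniformly random set of $k$ of the $w$ lanes. Once the orderings are fixed, it is either zero or of the form $(k)_e (w-k)_f/(w)_{e+f}$, with $e+f$ at most the number of nodes of $P^+$. Moreover $e \geq 1$, because $P^+$ requires $u$ to be active. The average is therefore a polynomial that vanishes at $k = 0$.

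Take $p$ to be the product of the two polynomials.
\end{proof}

We use the following consequence of Markov's inequality for polynomials, in the form given by Nisan and Szegedy \cite{NS}. If a real polynomial takes values in $[0,\beta]$ at the integers $0, 1, \ldots, w$, and its derivative has absolute value at least $\gamma > 0$ somewhere in $[0,w]$, then its degree is at least $\sqrt{\gamma w/(\gamma+\beta)}$.

\begin{lemma} \label{lem:double}
If $t < d$ and $\eta \leq 1/4$, then $\val(\mathbf{k},k) \geq 2\val(\mathbf{k},1)$ for some $k \in [w]$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:poly} there is a polynomial $U$ of degree at most $D$ with $U(0) = 0$ and $U(k) = \E\, H(\sigma_{(\mathbf{k},k)})$ for $k \in [w]$. By (\ref{eqn:HA}) we have $|U(k) - \val(\mathbf{k},k)| \leq 1/4$ for these $k$.

Put $\theta = \val(\mathbf{k},1) \geq 1$ and suppose the lemma is false. Then $0 \leq U(k) \leq 9\theta/4$ for $k = 0, \ldots, w$. Also $U(1) - U(0) \geq 3\theta/4$, so $U' \geq 3\theta/4$ somewhere in $[0,1]$. The degree of $U$ is therefore at least $\sqrt{w/4} > D$, a contradiction.
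\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weight}]
Our construction uses $Nm = O(d^{13})$ variables. Take $d$ as large as possible subject to $Nm \leq n$, so that $d = \Omega(n^{1/13})$.

If $W > 2^{d-3}$ we are done. Otherwise $\eta = 2W2^{-d} \leq 1/4$. Since $D/w \leq 1/20$, Lemmas \ref{lem:keep} and \ref{lem:double} let us extend any $\mathbf{k}$ of length less than $d$ by one entry while multiplying its value by at least $1.9$. After $d$ steps, starting from the empty sequence, the value is at least $1.9^d$. By (\ref{eqn:HA}), $W \geq 1.9^d - 5/4$.
\end{proof}

\subsection{Two Consequences}

A \textbf{marriage circuit} is defined like a marriage formula, except that the output of a gate may be used more than once. Unit propagation is such a circuit for Horn-SAT. It has only AND and OR gates, $O(n^4)$ wires and depth $O(n)$. Marriage gates cannot bring the depth down to polylogarithmic at polynomial cost.

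\begin{cor} \label{cor:depth}
A marriage circuit with $S$ wires and depth $\Delta$ for the clauses of Theorem \ref{thm:main} satisfies $\Delta \log S = \Omega(n^{1/13})$.
\end{cor}

\begin{proof}
The circuit unfolds into a marriage formula of size at most $(S+1)^{\Delta}$.
\end{proof}

Together with \cite{CGRSS}, Theorem \ref{thm:main} shows that marriage formulas and ordinary monotone circuits are incomparable, with a gap of $2^{n^{\Omega(1)}}$ in each direction.

The second consequence concerns linear programming. For the same clauses and $0 < \epsilon \leq 1$, let $M_\epsilon$ be the matrix on $\mathscr{U} \times \mathscr{S}$ with entries $|\psi \setminus \phi| - \epsilon$. Hrube\v{s} \cite{HRU} showed that when a function has small monotone circuits, this matrix has small nonnegative rank for some $\epsilon > 0$. For Horn-SAT that $\epsilon$ must be exponentially small.

\begin{cor} \label{cor:rank}
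For all $0 < \epsilon \leq 1$, the nonnegative rank of $M_\epsilon$ is at least $\epsilon \cdot 2^{\Omega(n^{1/13})}$.
\end{cor}

\begin{proof}
Let $q = |\mathscr{C}| = O(n^3)$. The function $|\psi \setminus \phi|$ is a sum of $q$ indicators of rectangles, each exhibiting a clause. Suppose $M_\epsilon$ is a sum of $r \geq 1$ nonnegative matrices of rank one. Each can be written as $h(\psi)f(\phi)$ with $0 \leq h \leq 1$ and $0 \leq f \leq q$. Slicing $h$ and $f$ into level sets expresses it as a nonnegative combination of rectangles of total weight at most $q$. Dividing by $\epsilon$ gives a counting certificate of weight at most $2qr/\epsilon$, and Theorem \ref{thm:weight} applies.
\end{proof}

The separation of Fleming et al.\ \cite{FGGR} concerns $\epsilon = 1$, for another function with small monotone circuits. That case does not suffice for translations, since one clause may control many pairs and $\epsilon$ then shrinks with the size of the translation. Part \cite{PART} has recently bounded the corresponding ranks for perfect matching and odd factors, down to $\epsilon$ of order $\log\log n/\log n$. Those functions do not have small monotone circuits.

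\section{The Dividing Line}

To classify all constraint languages we also need a bound for XOR-SAT. This case is easier, because Tseitin's formulas have no low-degree Sherali--Adams refutations at all \cite{GRI}, whatever the coefficients. The proof is in Appendix \ref{app:xor}.

\begin{lemma} \label{lem:xor}
Every marriage formula for the constraints $x_1 \oplus x_2 \oplus x_3 \oplus x_4 = b$, $b \in \{0,1\}$, on $n$ variables has size $2^{\Omega(n^{1/3})}$.
\end{lemma}

Let $\Gamma$ be a finite set of nonempty Boolean relations. Let $\mathscr{C}_n(\Gamma)$ be the set of all applications of these relations to tuples of $n$ given variables, repetitions allowed.

\begin{theorem} \label{thm:dichotomy} \textbf{Translation Dichotomy}
The set $\mathscr{C}_n(\Gamma)$ has a translation of size polynomial in $n$ in each of the following cases:
\begin{enumerate}[(1)]
\item all relations in $\Gamma$ contain the all-zero tuple, or all contain the all-one tuple;
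\item each relation is a conjunction of clauses with at most two literals;
\item each relation is a conjunction of implications $x \rightarrow y$, negative unit clauses and positive clauses;
\item each relation is a conjunction of implications $x \rightarrow y$, positive unit clauses and negative clauses.
\end{enumerate}
In every other case, all marriage formulas for $\mathscr{C}_n(\Gamma)$ have size $2^{\Omega(n^{1/39})}$.
\end{theorem}

The reduction to the Horn and affine cases is the one used by Allender et al.\ \cite{ABISV} for complexity classes within P, and by Cavalar and Oliveira \cite{CO} for ordinary monotone circuits and formulas.

\begin{proof}
In case (1) every instance is satisfiable. In cases (2)--(4), replace each constraint by its clauses. The presence of a clause is then an OR of tests. Case (2) now follows from Observation \ref{obs:2sat}.

In case (3), call a variable \emph{blocked} if a chain of implications, possibly empty, leads from it to a variable with a negative unit clause. Blocked variables must be FALSE, and setting all others TRUE satisfies the implications and the negative units. So the instance is unsatisfiable exactly when it has a positive clause whose variables are all blocked. Positive clauses have bounded length, so there are polynomially many possible ones. For each, put in series an arc for the clause and one reachability test for each of its variables. Put these in parallel and apply Observation \ref{obs:reach}. Case (4) is symmetric.

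For the lower bound we use the following standard facts \cite{BCRV, CKZ}. Consider the clone of Boolean operations that preserve every relation of $\Gamma$.
\begin{itemize}
\item If it contains a constant, the majority operation, $x \vee (y \land z)$ or $x \land (y \vee z)$, then we are in case (1), (2), (3) or (4) respectively.
\item Otherwise, by Post's lattice, it is contained in the clone generated by $\land$, the clone generated by $\vee$, or the clone generated by $x \oplus y \oplus z$ and $\neg$.
\item Any relation preserved by the clone is defined by an existentially quantified conjunction of relations of $\Gamma$ and equalities.
\end{itemize}
Thus, outside cases (1)--(4), $\Gamma$ defines the three Horn relations of Theorem \ref{thm:main}, or their versions with all variables negated, or the two relations of Lemma \ref{lem:xor}. None of these relations forces two of its coordinates to be equal, so the equalities can be removed by substitution.

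Take the corresponding set of constraints on $n_0$ variables, and give each constraint its own copy of the definition, with private auxiliary variables. This uses $O(n_0^3)$ variables in the Horn cases and $O(n_0^4)$ in the affine case. Choose $n_0$ as large as possible so that there are at most $n$. An instance is satisfiable exactly when the union of the definitions of its constraints is, and membership in this union is an OR of tests. So a marriage formula of size $s$ for $\mathscr{C}_n(\Gamma)$ gives one of size $O(sn)$ for the original constraints. Theorem \ref{thm:main} now gives $s = 2^{\Omega(n^{1/39})}$ in the Horn cases, and Lemma \ref{lem:xor} gives $s = 2^{\Omega(n^{1/12})}$ in the affine case.
\end{proof}

In particular, of the three classical tractable classes only 2-SAT has a translation of polynomial size. Up to polynomial factors, nesting marriage problems helps with no finite Boolean language for which a single one fails to be of polynomial size: the size stays $2^{n^{\Omega(1)}}$.

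\section{Suggested Further Problems}

\begin{enumerate}[1.]
\item What is the true exponent for Horn-SAT? The size of the smallest marriage formula lies between $2^{\Omega(n^{1/13})}$ and $2^{O(n)}$.
\item Suppose that girls have demands and boys have supplies, and that these may be split. By cloning, our bound covers a single such gate with integer amounts up to $2^{cn^{1/13}}$, for a small constant $c > 0$. Does it hold for arbitrary amounts? Counting certificates of large weight do exist for Horn-SAT, so a new idea is needed.
\item Does Horn-SAT remain hard if the gates may test for perfect matchings in general graphs? Tutte's theorem combines counting with parity, and Lemma \ref{lem:certificate} no longer applies.
\item Observation \ref{obs:2sat} uses a positive gate. Is there a polynomial-size translation of 2-SAT with a negative gate, so that satisfying assignments correspond to marriages?
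\end{enumerate}

\section{Appendix}

\subsection{Proof of the Junta Approximation} \label{app:junta}

Write $\chi_S(z) = (-1)^{\sum_{i \in S} z_i}$. For a function $f$ from a Boolean cube to $\{0,1\}$ with mean $y$, let $F_k$ be the sum of its squared Fourier coefficients on sets of size $k$. Parseval's identity gives $F_k \leq y$.

The hypercontractive inequality \cite[Chapter 9]{OD} states that $\sum_k (p-1)^k F_k \leq y^{2/p}$ for $1 \leq p \leq 2$. Taking $p = 1 + 1/L$ with $L \geq 1$, the right side is $y^2 \cdot y^{-2/(L+1)}$. Therefore
\begin{equation} \label{eqn:level}
F_k \leq 4y^2L^k \qquad \text{whenever } y \geq 2^{-L}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:junta}]
Let $R = X \times Y$ with $X \subseteq [m]^N$. Put $L = 2ad$, $K = m/\lambda$ and $\kappa = \sqrt{NL/K}$. The assumption on $m$ says that $\kappa \leq 1/(4\lambda) \leq 1/8$.

We first cut $X$ into pieces, as in \cite{GPW}. Let $X'$ be the part of $X$ not yet removed. While $X'$ has density greater than $\lambda^{-d}$ in $[m]^N$, choose a maximal set $I \subseteq [N]$, possibly empty, for which some $u \in [m]^I$ satisfies
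\[
\Pr_{\pi \in X'}[\pi_I = u] \geq K^{-|I|}.
\]
Remove the piece $\{\pi \in X' : \pi_I = u\}$. This piece has density at most $m^{-|I|}$, so $X'$ had density at most $\lambda^{-|I|}$. Hence $|I| < d$. By the maximality of $I$, a uniform $\pi$ from the piece satisfies
\begin{equation} \label{eqn:spread}
p_S(b) := \Pr[\pi_S = b] \leq K^{-|S|} \qquad \text{for all } S \subseteq [N] \setminus I \text{ and } b \in [m]^S.
\end{equation}
Conditioned on $\alpha \circ \pi = z$, the string $\pi$ is still uniform. So the part of $X$ left at the end contributes at most $\lambda^{-d}$ to $r_R(z)$.

Now fix one piece, with its $I$ and $u$, and fix $\beta \in \{0,1\}^I$. For $z$ with $z_I = \beta$, let $\rho(z)$ be the probability that $\alpha \in Y$, when $\pi$ is uniform in the piece and $\alpha$ is uniform subject to $\alpha \circ \pi = z$. We claim that $\rho$ is within $\lambda^{-d}$ of a conical junta of degree $d$.

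Let $f$ be the indicator of $Y$ on the cube obtained by fixing $\alpha_{i,u_i} = \beta_i$ for $i \in I$, and let $y$ be its mean. Given $\pi$, the density of $\alpha$ on this cube is $\prod_{i \notin I} (1 + (-1)^{\alpha_{i,\pi_i} + z_i})$. Expanding the product gives
\[
\rho(z) = y + \sum_{\varnothing \neq S \subseteq [N] \setminus I} c_S \chi_S(z), \qquad c_S = \sum_{b \in [m]^S} p_S(b)\, \hat{f}(\{(i,b_i) : i \in S\}).
\]
Different pairs $(S,b)$ index different Fourier coefficients, and $\sum_b p_S(b)^2 \leq K^{-|S|}$ by (\ref{eqn:spread}). So by Cauchy--Schwarz,
\[
\sum_{|S| = k} |c_S| \leq (N/K)^{k/2} \sqrt{F_k}.
\]

If $y < \lambda^{-2d}$, use $F_k \leq y$. Then $0 \leq \rho \leq y + \sqrt{y}\sum_{k \geq 1} \kappa^k \leq \lambda^{-d}$, and the zero junta will do.

If $y \geq \lambda^{-2d} = 2^{-L}$, then (\ref{eqn:level}) gives $\sum_{|S|=k} |c_S| \leq 2y\kappa^k$. The terms with $|S| > d$ contribute at most $\lambda^{-d}$ in absolute value. Moreover $\sum_{S \neq \varnothing} |c_S| \leq y$. The remaining terms can be written as
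\[
\Big(y - \sum_{1 \leq |S| \leq d} |c_S|\Big) + \sum_{1 \leq |S| \leq d} \big(|c_S| + c_S\chi_S(z)\big).
\]
Each bracket is a nonnegative function of at most $d$ variables, so this is a conical junta of degree $d$. The claim follows.

Multiply each such junta by the conjunction $\one[z_I = \beta]$ and by the density of its piece, and sum over all $\beta$ and all pieces. The result is a conical junta of degree $2d$. The densities add up to at most $1$, so together with the part of $X$ that was left over the error is at most $2\lambda^{-d}$.
\end{proof}

\subsection{Verification of the Bound for XOR-SAT} \label{app:xor}

\begin{proof}[Proof of Lemma \ref{lem:xor}]
There is an integer $C$ such that, for all large $d$, some connected simple $4$-regular graph on $Cd$ vertices has the following property: after the deletion of any $6d$ or fewer edges, one component contains more than half of the vertices. Any graph with edge expansion bounded below by a constant will do \cite{BOL}. We call this component the \emph{large} one.

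Let $\Phi$ have one variable for each edge, so that $N = 2Cd$. At each vertex, require the sum of the four incident variables to be even, except at one vertex where it is to be odd. Adding the equations shows that $\Phi$ is unsatisfiable.

Let $\mu_v$ be the uniform distribution on the assignments that violate only the equation at $v$. Flipping the variables along a path from $u$ to $v$ carries $\mu_u$ to $\mu_v$. So if $u$ and $v$ are connected after the deletion of an edge set $S$, the two distributions agree on the variables in $S$.

Define a linear functional $\Lambda$ on the span of the $\chi_S$ with $|S| \leq 6d$ by $\Lambda(\chi_S) = \E_{\mu_v}\chi_S$, where $v$ is any vertex of the large component for $S$. Suppose $f$ depends only on a set $S$ of at most $6d$ edges. The large component for $S$ lies inside the large component for each subset of $S$. Hence $\Lambda(f) = \E_{\mu_v} f$ for any $v$ in the large component for $S$.

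It follows that $\Lambda(1) = 1$ and that $\Lambda$ is nonnegative on conical juntas of degree $2d$. Also $\Lambda(V_cf) = 0$ for any equation $c$ and any conjunction $f$ of at most $2d$ literals. Indeed, deleting the at most $2d+4 \leq 6d$ edges involved isolates the vertex of $c$, so that vertex is not in the large component.

Given a counting certificate of weight $W$, apply Corollary \ref{cor:lift} with $\lambda = 2^{C+1}$ and $m = O(Nd)$. Put $e = \sum_c V_cJ_c - 1 - J_0$. Then $\Lambda(e) \leq -1$. On the other hand $|\Lambda(\chi_S)| \leq 1$, so Cauchy--Schwarz and Parseval's identity give
\[
1 \leq |\Lambda(e)| \leq \sum_S |\hat{e}(S)| \leq 2^{N/2}\eta = 2^{Cd} \cdot 2W\, 2^{-(C+1)d}.
\]
Thus $W \geq 2^{d-1}$. We used $Nm = O(d^3)$ variables, so we may take $d = \Omega(n^{1/3})$. Lemma \ref{lem:certificate} completes the proof.
\end{proof}

\end{document}
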